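# On the loss of regional gradient observability of time fractional diffusion processes with mobile sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mobile sensors for Riemann–Liouville and Caputo diffusion of order $0<\alpha<1$, in dimension $n\ge2$ and over a finite horizon. Suppose that finitely many pointwise sensors follow paths that are either piecewise analytic without rest intervals, or smooth with nonzero velocity and transversal crossings. We prove that every initial state can be modified, inside any prescribed neighbourhood of the tracks, so that all outputs vanish. Hence the initial gradient is observable in no subregion when the rest of the state is unknown. For constant coefficients, such a modification near the swept set also exists for zone and filament sensors whose common profile has a fundamental solution. We then find the regularity at which this obstruction stops. Consider planar Riemann–Liouville diffusion with $H_0^1$ data, and one sensor that runs once along a smooth arc, starting at a positive time. The obstruction persists if its time law belongs to $H^{9/2}$. If the law belongs to $H^{9/2}$ on no interval, and no eigenfunction vanishes on the whole arc, the sensor determines the entire initial state.

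## 1 Introduction

Regional analysis asks what a few sensors reveal about a distributed system in a chosen part of its domain. Building on the theory of strategic sensors (El Jai and Pritchard, 1988) and of gradient observability (Zerrik and Bourray, 2003), Ge, Chen and Kou (2016) posed this problem for the initial gradient of a time fractional diffusion. Their zone, pointwise and filament sensors are fixed. They left regional observability with mobile sensors as an open question.

Experience with normal diffusion suggests that motion should help. Fixed sensors are limited by eigenvalue multiplicities (Sakawa, 1975), and a suitably moving point sensor overcomes this limitation (Khapalov, 1991, 2017). For fractional diffusion, uniqueness theorems are available for fixed observation sets. See Sakamoto and Yamamoto (2011) for subdomains, and Cheng, Jin, Kian and Li (2026) for source recovery from sparse boundary data.

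The closest work on moving observation concerns heat equations with memory. Following Chaves-Silva, Zhang and Zuazua (2017), Wang, Zhang and Zuazua (2021) characterized the space-time sets that give two-sided observability inequalities for analytic memory kernels. Those sets have positive measure. The failure of such an inequality does not decide whether the record along a curve determines the state.

We show that for subdiffusion in dimension $n\ge2$, regular motion destroys uniqueness itself. Take any finite number of pointwise sensors on piecewise analytic paths without rest intervals. They may cross, collide, reverse and repeat their routes, and they may record from $t=0$. Over a finite horizon, their record is compatible with *every* initial profile outside an arbitrarily thin neighbourhood of the tracks (Theorem 9). The same is true for smooth paths with nonzero velocity and transversal crossings. This happens even in domains where one fixed sensor determines the whole state.

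Sufficiently irregular motion behaves in the opposite way. For one passage along a smooth arc in dimension two or three, at positive times, Theorem 11 gives the exact Sobolev exponent of the time law that separates the two behaviours. To our knowledge, neither result has been obtained before.

The mechanism is limited smoothing. The solution operator has an expansion in negative powers of the elliptic operator. This fact is classical: its leading term is discussed by Cvetko and Cherkaev (2026), and an analogous decomposition underlies Wang, Zhang and Zuazua (2021). We use the fact that finitely many terms of the expansion can be prescribed independently along a curve. A sensor at rest tests infinitely many terms at one point, whereas $m$ visits impose only $m$ conditions there. The main work is to handle singular points of the tracks and the initial time, and to make the cancellation exact.

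Section 2 sets out the problem and the tools. Section 3 constructs the invisible states, and Section 4 proves the threshold. Section 5 treats the three sensor types on the square.

## 2 Problem formulation and preliminaries

### 2.1 Problem formulation

Let $\Omega\subset\mathbf R^n$, $n\ge2$, be a bounded connected Lipschitz domain. Let
$$Lv=-\operatorname{div}(\mathsf a\nabla v)+\mathsf a_0v$$
with Dirichlet conditions. The coefficients are real and smooth on $\overline\Omega$, the matrix $\mathsf a$ is symmetric and uniformly positive, and $\mathsf a_0\ge0$. We write $P_\lambda$ for the eigenprojections of $L$. For $0<\alpha<1$ and $0<b<\infty$, consider
$${}_0D_t^\alpha y=-Ly\quad(0<t\le b),\qquad \lim_{t\to0^+}{}_0I_t^{1-\alpha}y=y_0 .$$
We treat the Caputo problem with $y(0)=y_0$ at the same time. Put $(\beta,\kappa)=(\alpha,2)$ in the Riemann–Liouville case and $(\beta,\kappa)=(1,1)$ in the Caputo case. Then
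$$y(t)=t^{\beta-1}u_{y_0}(t),\qquad u_g(t):=E(t^\alpha L)g,\qquad E(\zeta):=E_{\alpha,\beta}(-\zeta).$$

Two standard properties of the Mittag-Leffler function are needed. First,
$$E(\zeta)=\int_0^\infty\phi(\theta)\exp(-\theta\zeta)\,d\theta\qquad(\zeta\ge0),\tag{1}$$
where $\phi\ge0$ has finite moments of all nonnegative orders (see Ge, Chen and Kou, 2016, Section 2.1). Second, put $c_k=(-1)^{k+1}/\Gamma(\beta-\alpha k)$. For each $K\ge1$, the entire function
$$E_K(\zeta):=\zeta^KE(\zeta)-\sum_{k=1}^Kc_k\zeta^{K-k}$$
is $O((1+|\zeta|)^{-1})$ on $\operatorname{Re}\zeta\ge0$ (Podlubny, 1999, Theorem 1.4). For $W\in D(L^K)$ we therefore have
$$u_{L^KW}(t)=\sum_{k=1}^Kc_kt^{-\alpha k}L^{K-k}W+t^{-\alpha K}E_K(t^\alpha L)W.\tag{2}$$

The first nonzero coefficient is $c_\kappa$, so $|E(\zeta)|\le C(1+|\zeta|)^{-\kappa}$ on $\operatorname{Re}\zeta\ge0$. Let $d_0$ be the reduced denominator of $\alpha$ if $\alpha$ is rational, and let $d_0=1$ otherwise. Since $\alpha(1+id_0)$ is never an integer,
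$$c_{\kappa+id_0}\ne0\qquad(i=0,1,2,\dots).\tag{3}$$

The sensors follow continuous paths $\gamma_i:I_i\to\Omega$, $1\le i\le p$, where $I_i\subset[0,b]$ are nondegenerate compact intervals. They share a profile $f$, a compactly supported finite signed measure with $0\in\operatorname{supp}f$. Set
$$\Sigma=\bigcup_i\{(\gamma_i(t),t):t\in I_i\},\qquad \Gamma=\bigcup_i\gamma_i(I_i),\qquad Z=\Gamma+\operatorname{supp}f,$$
and $\Sigma_+=\Sigma\cap\{t>0\}$. We assume that the swept set $Z$ lies in $\Omega$. The outputs are
$$z_i(t)=(f\star y(t))(\gamma_i(t)),\qquad (f\star v)(x):=\int v(x+x')\,df(x'),$$
for $t\in I_i$, $t>0$. For pointwise sensors, $f$ is the Dirac mass and $Z=\Gamma$. The outputs are defined whenever $y(t)$ is continuous near $Z$. This holds for all $y_0\in L^2(\Omega)$ if $n\le3$, and for the states constructed below in every dimension.

### 2.2 Definitions and characterizations

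**Definition 1.** Let $\omega\subset\Omega$ have positive measure. The sensors are *gradient $\omega$-strategic* if every $y_0\in H_0^1(\Omega)$ with zero output satisfies $\nabla y_0=0$ in $\omega$. They are *gradient $\omega$-strategic with zero residual* if this is required only of states whose gradient vanishes outside $\omega$.

The first notion allows an unknown state outside $\omega$. The second corresponds to the class of gradients reconstructed by Ge, Chen and Kou (2016).

**Definition 2.** Put $\rho(\sigma)=\sigma(1-\sigma)$. The paths are *tame* if $\Sigma$ is a finite union of curves
$$\sigma\mapsto(x_e(\sigma),\tau_{ej}(\sigma)),\qquad \sigma\in[0,1],\quad 1\le j\le m_e,$$
with $x_e,\tau_{ej}\in C^\infty[0,1]$, such that for some $c>0$, some integer $\ell\ge1$ and all $\sigma,\sigma'\in[0,1]$:

- **(T1)** $|x_e(\sigma)-x_e(\sigma')|\ge c\rho(\sigma)^\ell|\sigma-\sigma'|$;
- **(T2)** $|x_e(\sigma)-x_{e'}(\sigma')|\ge c\rho(\sigma)^\ell$ for $e\ne e'$;
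- **(T3)** $\tau_{ej}(\sigma)\ge c\rho(\sigma)^\ell$, and $|\tau_{ej}(\sigma)-\tau_{ej'}(\sigma)|\ge c\rho(\sigma)^\ell$ for $j\ne j'$.

We call the curves $x_e$ *edges*, and denote the set of their endpoints by $V$.

**Proposition 3.** *The paths are tame in each of the following cases.*

1. *Each $I_i$ is a finite union of compact intervals, on each of which $\gamma_i$ is nonconstant and real analytic up to the endpoints.*
2. *Each $\gamma_i$ is $C^\infty$ with $\gamma_i'\ne0$, and $\gamma_i'(t),\gamma_j'(t')$ are linearly independent whenever $\gamma_i(t)=\gamma_j(t')$ with $(i,t)\ne(j,t')$.*

**Proof.** In case 2, compactness shows that there are finitely many crossings. Cut the paths at the crossing times, and further into embedded pieces. Parametrize each piece affinely in time. Two pieces leave a common endpoint in different directions, so (T1)–(T3) hold with $m_e=1$ and $\ell=1$.

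In case 1, a point $x_0\in\Gamma$ is visited finitely often. On each one-sided branch $t=t_0\pm s$ issuing from a visit, $|\gamma_i(t)-x_0|$ equals $s^k$ times a positive analytic function. Let $q$ be a common multiple of these exponents $k$. For small $r>0$, the equation $|\gamma_i(t)-x_0|=r\sigma^q$ parametrizes each branch analytically as $(x(\sigma),\tau(\sigma))$, $0\le\sigma\le1$. These branches exhaust $\Sigma$ over $\overline B(x_0,r)$.

After decreasing $r$, two of the functions $x$ either coincide or differ by at least $c\sigma^\ell$. The same holds for the functions $\tau$, and $\tau\ge c\sigma^\ell$. Thus $\Gamma$ is locally a finite star, and over each open leg $\Sigma$ consists of finitely many disjoint analytic graphs.

Cover $\Gamma$ by finitely many such open balls and remove their centres. What remains is a finite union of disjoint open analytic arcs, over each of which $\Sigma$ is a finite union of disjoint graphs. Cut each arc once more so that its endpoints differ. Parametrize it smoothly, with nonzero derivative in the interior and by a multiple of the leg parameter near each end.

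Now (T3) holds. By compactness, (T1) and (T2) need checking only for legs $x,\tilde x$ at a common centre. There
$$|x(\sigma)-\tilde x(\sigma')|\ge r|\sigma^q-\sigma'^q|\ge r\sigma^{q-1}|\sigma-\sigma'|,$$
which gives (T1). For distinct legs it also gives
$$c\sigma^\ell\le|x(\sigma)-\tilde x(\sigma)|\le(1+C\sigma^{1-q})\,|x(\sigma)-\tilde x(\sigma')|.$$
This is (T2) with a larger $\ell$. ∎

The next fact is known. We recall the Laplace transform argument (cf. Sakamoto and Yamamoto, 2011).

**Proposition 4.** *Let $n\le3$, $y_0\in H_0^1(\Omega)$ and $x\in\Omega$. If $u_{y_0}(x,\cdot)$ vanishes on an interval, then $(P_\lambda y_0)(x)=0$ for every $\lambda$.*

**Proof.** Evaluation at $x$ is continuous on $D(L)$. The map $t\mapsto u_{y_0}(t)\in D(L)$ is holomorphic on $\operatorname{Re}t>0$, with norm $O(|t|^{-\alpha/2})$. So $y(x,t)=0$ for all $t>0$. Its Laplace transform is $s^{\alpha-\beta}((s^\alpha+L)^{-1}y_0)(x)$. Hence the meromorphic function $((\zeta+L)^{-1}y_0)(x)$ vanishes identically, and so do its residues. ∎

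### 2.3 An example

Let $L=-\Delta$ on $(0,1)\times(0,2^{1/4})$. The eigenvalues $\pi^2(i^2+j^2/\sqrt2)$ are simple. No eigenfunction vanishes at $x_0=(a_1,2^{1/4}a_2)$ when $a_1,a_2\in(0,1)$ are irrational. By Proposition 4, a sensor resting at $x_0$ determines $y_0$.

Now let it drift inside $\Omega$ along $\gamma(t)=x_0+tv$, with $v\ne0$ arbitrarily small. By Corollary 10 below, it is gradient $\omega$-strategic for no $\omega$.

### 2.4 Two lemmas

We use the interior elliptic estimate
$$|\partial^av(x)|\le Cd^{-|a|-n}\sum_{j\le|a|+n}\|L^jv\|_{L^2(B(x,d))},\tag{4}$$
valid for $d\le1$ and balls in a fixed compact subset of $\Omega$. We also use the finite propagation speed of $\cos(s\sqrt L)$.

For a bounded function $w(s)$, $s\ge0$, define
$$H(\zeta)=\frac1{\sqrt{\pi\zeta}}\int_0^\infty\exp\Big(-\frac{s^2}{4\zeta}\Big)w(s)\,ds,\qquad \mathcal Sw(t)=\int_0^\infty\phi(\theta)H(\theta t^\alpha)\,d\theta .$$
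The first formula is the transmutation of Kannai (1977). If $w(s)=\cos(s\sqrt L)g$, then $H(\zeta)=\exp(-\zeta L)g$, and (1) gives $\mathcal Sw=u_g$.

**Lemma 5.** *Let $B\subset\Omega$ be open. Let $w:[0,\infty)\to L^2(B)$ be bounded and continuous, solve $w_{ss}+Lw=0$ in $B$, and vanish for $s\le d$, where $d>0$. Then for all integers $i,j,Q\ge0$,*
$$\|L^j\partial_t^i\mathcal Sw(t)\|_{L^2(B)}\le C_{i,Q}\Big(\frac{96}{d^2}\Big)^j(2j)!\;t^{-i}\Big(\frac{t^\alpha}{d^2}\Big)^Q\sup_s\|w(s)\|_{L^2(B)}.$$

**Proof.** Normalize the supremum to 1. The function $H$ is holomorphic on $\operatorname{Re}\zeta>0$, and integration by parts gives $H'=-LH$ in $B$.

If $v>0$ and $|\zeta-v|\le v/2$, then $\operatorname{Re}(1/\zeta)\ge2/(3v)$, so $\|H(\zeta)\|\le C\exp(-d^2/(12v))$. Cauchy's estimate and the inequality $\exp(-x)\le(j+Q)!\,x^{-j-Q}$ yield
$$\|v^kL^jH^{(k)}(v)\|\le C\,2^{k+j}12^{j+Q}(k+j)!\,(j+Q)!\;d^{-2j}(v/d^2)^Q.$$
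Moreover $(k+j)!\,(j+Q)!\le C_{k,Q}4^j(2j)!$. Finally, $t^i\partial_t^i[H(\theta t^\alpha)]$ is a linear combination of the terms $v^kH^{(k)}(v)$, $k\le i$, at $v=\theta t^\alpha$. Integrate against $\phi$. ∎

Together with (4), this shows that $\mathcal Sw$ is smooth on $B\times[0,b]$ and vanishes to infinite order at $t=0$.

The second lemma uses the classical device of adding an elliptic variable (cf. Lin, 1990). Put $\Omega_d=\{x\in\Omega:\operatorname{dist}(x,Z)>d\}$, and extend functions on $\Omega_d$ by zero.

**Lemma 6.** *Let $U$ be open with $Z\subset U\subset\Omega$. Let $\mu$ be a linear functional on $\bigcup_{d>0}L^2(\Omega_d)$, bounded on each of these spaces, such that*
$$|\mu(L^jg)|\le C_d^{j+1}(2j)!\,\|g\|_{L^2}\qquad(g\in C_c^\infty(\Omega_d),\ j\ge0).$$
*If $\mu$ vanishes on $C_c^\infty(U\setminus Z)$, then $\mu=0$.*

**Proof.** Write $\mu(g)=\int vg$. Then $v=0$ in $U\setminus Z$, and $\|L^jv\|_{L^2(\Omega_d)}\le C_d^{j+1}(2j)!$.

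Let $O\Subset\Omega\setminus Z$ be open and connected, and suppose that it meets $U$. For small $|s|$ the series $\sum_js^{2j}L^jv/(2j)!$ converges in $L^2(O)$. Its sum is annihilated by the elliptic operator $\partial_s^2-L$ and vanishes for $x\in O\cap U$. A solution of a second order elliptic equation with smooth real coefficients that vanishes on an open subset of a connected domain vanishes throughout (Aronszajn, 1957). Thus $v=0$ in $O$.

Since $\Omega$ is connected, each component of $\Omega\setminus Z$ has a boundary point in $Z$ and therefore meets $U$. Hence $v=0$. ∎

## 3 Sensors on tame paths

We first prescribe several powers of an elliptic operator along a segment. The extension formula in the proof is standard (Hörmander, 1990, Section 1.3). The hypothesis $n\ge2$ enters here.

**Lemma 7.** *Let $\mathcal L$ be a second order elliptic operator with smooth coefficients on*
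$$\mathcal C=\{(\xi,\eta)\in\mathbf R\times\mathbf R^{n-1}:|\xi|<10,\ |\eta|<2\}.$$
*Let $1\le k_*<K$ and $r\ge0$ be integers, and let $\varphi_1,\dots,\varphi_{k_*}\in C^{2k_*+r}(\mathbf R)$ be supported in $[-1,1]$. There is $w\in C^{2K+r}$, linear in these data and supported in $\{|\xi|\le2,|\eta|\le1\}$, with*
$$\mathcal L^{K-k}w(\xi,0)=\begin{cases}\varphi_k(\xi),&1\le k\le k_*,\\0,&k_*<k\le K,\end{cases}\qquad \|w\|_{C^{2K+r}}\le C\max_k\|\varphi_k\|_{C^{2k_*+r}}.$$
*The constant depends only on $K,r,n$, the ellipticity constant and bounds on finitely many derivatives of the coefficients.*

**Proof.** Fix $\psi\in C_c^\infty(-1,1)$ with integral 1, and set
$$J_j^\psi a(\xi,\eta)=\eta_1^j\int\psi(v)a(\xi+\eta_1v)\,dv .$$
For $j\ge1$, integration by parts gives
$$\partial_\xi J_j^\psi a=-J_{j-1}^{\psi'}a,\qquad \partial_{\eta_1}J_j^\psi a=J_{j-1}^{j\psi-(v\psi)'}a .$$
Thus $J_j^\psi$ maps $C^i$ boundedly into $C^{i+j}$. On $\eta_1=0$ the only possibly nonzero derivative of order at most $j$ is $\partial_{\eta_1}^jJ_j^\psi a=j!\,a$.

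Take a cutoff $\chi(\eta)$ supported in $|\eta|\le1$ and equal to 1 near 0. We seek
$$w=\sum_{k\le k_*}w_k,\qquad w_k=\chi J^\psi_{2(K-k)}a_k,\qquad a_k\in C^{2k+r}.$$
Then $w_k\in C^{2K+r}$, and the conditions for $k>k_*$ hold automatically. For $k\le k_*$,
$$\mathcal L^{K-k}w(\xi,0)=b_k(\xi)a_k(\xi)+\sum_{k'>k}\mathcal L^{K-k}w_{k'}(\xi,0).$$
Here $b_k$ is smooth and, by ellipticity, bounded away from zero. The last sum belongs to $C^{2k+r}$. Solve successively for $a_{k_*},\dots,a_1$. By induction each $a_k$ is supported in $[-1,1]$, and the support property and the estimate follow. ∎

Fix a closed ball $\mathcal B\supset\Omega$, and write $X^N=C^N(\mathcal B\times[0,b])$. The main step is to realize essentially arbitrary records on $\Sigma_+$, up to a compact error.

**Proposition 8.** *Let the paths be tame, let $U_0\subset\Omega$ be an open neighbourhood of $\Gamma$, and let $r\ge2n$ be an integer. There exist an integer $N$, a closed subspace $X_0\subset X^N$ of finite codimension, a bounded operator $R:X_0\to C^r(\overline\Omega)$ and a compact operator $T:X_0\to X^N$ such that*
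$$u_{RF}=F+TF\quad\text{on }\Sigma_+\qquad(F\in X_0).$$
*The functions $RF$ are supported in a fixed compact subset of $U_0$.*

**Proof.** *Step 1: separating the visits.* Put $k_*=\kappa+(\max_em_e-1)d_0$ and $q=2k_*+r$. For each edge and each $0<\sigma<1$, solve
$$\sum_{k\le k_*}c_k\tau_{ej}(\sigma)^{-\alpha k}\varphi_{ek}(\sigma)=F(x_e(\sigma),\tau_{ej}(\sigma)),\qquad1\le j\le m_e,\tag{5}$$
with $\varphi_{ek}=0$ unless $k=\kappa+id_0$ for some $0\le i<m_e$.

By (3), this is, up to invertible diagonal factors, a Vandermonde system with nodes $\tau_{ej}^{-\alpha d_0}$. By (T3), the entries of its inverse and their derivatives up to order $q$ are $O(\rho^{-N_0})$ for some integer $N_0\ge0$. Choose the following integers, in this order:
$$P\ge(\ell+1)\max(\ell,4/\alpha),\qquad N=q+N_0+P+(P+\ell)q,$$
$$M=2(N+1+n),\qquad K=2N+3+M.$$
It is essential that $N$ does not depend on $K$.

Let $X_0$ consist of those $F\in X^N$ whose derivatives of order at most $N$ vanish at the endpoints of all the curves $(x_e,\tau_{ej})$. For $F\in X_0$ with $\|F\|_{X^N}\le1$, which we assume from now on, Taylor's formula gives
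$$|\varphi_{ek}^{(i)}|\le C\rho^{N-q-N_0}=C\rho^{P+(P+\ell)q}\qquad(i\le q).\tag{6}$$

*Step 2: extension from the tracks.* Fix a small $\varepsilon>0$. The function $\varepsilon\rho^P$ is slowly varying on $(0,1)$. Hence each open edge carries a locally finite partition of unity $(\chi_\nu)$ with the following properties (Hörmander, 1990, Theorem 1.4.10). The function $\chi_\nu$ is supported in $|\sigma-\sigma_\nu|\le\vartheta_\nu$, where
$$\rho_\nu=\rho(\sigma_\nu),\qquad\vartheta_\nu=\varepsilon\rho_\nu^P.$$
These intervals have bounded overlap, and $|\chi_\nu^{(i)}|\le C_i\vartheta_\nu^{-i}$. In particular $\sum_\nu\rho_\nu^P<\infty$. We let $\nu$ run over the intervals of all edges. Constants below do not depend on $\nu$.

Put $x_\nu=x_e(\sigma_\nu)$ and $\delta_\nu=\vartheta_\nu|x_e'(\sigma_\nu)|$. By (T1),
$$c\varepsilon\rho_\nu^{P+\ell}\le\delta_\nu\le C\vartheta_\nu.\tag{7}$$
With an orthonormal basis $(\mathbf n_i)$ of $x_e'(\sigma_\nu)^\perp$, define on $\mathcal C$
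$$\Phi_\nu(\xi,\eta)=x_e(\sigma_\nu+\vartheta_\nu\xi)+\delta_\nu\sum_i\eta_i\mathbf n_i .$$
The map $(\Phi_\nu-x_\nu)/\delta_\nu$ has an orthogonal differential at 0. Its derivatives of each order $j\ge2$ are $O(\vartheta_\nu^{j-1}\rho_\nu^{-\ell})=O(\varepsilon)$. So for small $\varepsilon$ it is a diffeomorphism onto its image, with uniform bounds of every order for it and its inverse. The pullbacks of $\delta_\nu^2L$ then satisfy the hypotheses of Lemma 7 uniformly, and the sets $\Phi_\nu(\mathcal C)$ lie in a fixed compact subset of $U_0$.

Apply Lemma 7 to the data $\delta_\nu^{-2k}(\chi_\nu\varphi_{ek})(\sigma_\nu+\vartheta_\nu\xi)$. Call the result $w_\nu$, and put $W_\nu=\delta_\nu^{2K}w_\nu\circ\Phi_\nu^{-1}$. This function is supported in $B(x_\nu,3\delta_\nu)$.

For small $\varepsilon$, (T2) shows that this ball meets no other edge. If it contains $x_e(\sigma)$, then (T1) gives $|\sigma-\sigma_\nu|\le C\varepsilon\rho_\nu^{P-\ell}\le C\varepsilon\rho_\nu^\ell$. Taylor's formula then gives $|x_e(\sigma)-x_\nu|\ge\frac12|x_e'(\sigma_\nu)||\sigma-\sigma_\nu|$, so $|\sigma-\sigma_\nu|\le6\vartheta_\nu$. Thus $\Gamma$ meets the support of $W_\nu$ only along the axis $\eta=0$ of the chart.

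Consequently, for $1\le k\le K$, the function $L^{K-k}W_\nu$ equals $\chi_\nu\varphi_{ek}$ on its own edge and vanishes on the rest of $\Gamma$. Here $\varphi_{ek}:=0$ for $k>k_*$. By (6) and (7),
$$\|W_\nu\|_{C^j}\le C\delta_\nu^{2K-j-2k_*}\rho_\nu^{P+(P+\ell)q}\le C\delta_\nu^{2K+r-j}\rho_\nu^P\qquad(j\le2K+r).\tag{8}$$
So $W=\sum_\nu W_\nu$ converges in $C^{2K+r}$. Define $RF=L^KW$. Equations (2) and (5), with continuity at the endpoints, give
$$u_{RF}=F+\sum_\nu G_\nu\quad\text{on }\Sigma_+,\qquad G_\nu(t):=t^{-\alpha K}E_K(t^\alpha L)W_\nu.\tag{9}$$

*Step 3: the remainder, down to $t=0$.* Fix a compact neighbourhood $Q_0\subset\Omega$ of $\Gamma$. By (T3) there is $C_1$ with $\operatorname{dist}(x,V)\le C_1t^{1/\ell}$ on $\Sigma$. Put
$$\mathcal O=\{(x,t)\in Q_0\times(0,b]:\operatorname{dist}(x,V)\le2C_1t^{1/\ell}\}.$$
We claim that
$$|\partial_{x,t}^aG_\nu|\le C\rho_\nu^P\,t^{N+2}\quad\text{on }\mathcal O,\qquad|a|\le N+1.\tag{10}$$

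Suppose first that $t\ge\vartheta_\nu$. The bound on $E_K$ and Cauchy's estimate give $\|\partial_t^i(t^{-\alpha K}E_K(t^\alpha L))\|\le Ct^{-K-i}$ on $L^2(\Omega)$. Using (4), (8) and $\delta_\nu\le Ct$, we obtain
$$|\partial^a_{x,t}G_\nu|\le Ct^{-K-N-1}\|W_\nu\|_{C^M}\le C\rho_\nu^P\,t^{K-N-1-M}=C\rho_\nu^P\,t^{N+2}.$$

Suppose next that $t<\vartheta_\nu$. By (T1) and (T2),
$$\operatorname{dist}(x_\nu,V)\ge d_\nu:=c'\rho_\nu^{\ell+1},$$
where $0<c'<\min(1,\operatorname{dist}(Q_0,\partial\Omega))$ is independent of $\varepsilon$. Let $(x,t)\in\mathcal O$. Since $P\ge\ell(\ell+1)$, a small choice of $\varepsilon$ ensures that $\operatorname{dist}(x,V)\le d_\nu/4$ and $3\delta_\nu\le d_\nu/4$. The ball $B=B(x,d_\nu/4)$ is therefore at distance at least $d_\nu/4$ from $\operatorname{supp}W_\nu$. By (2), $G_\nu=u_{L^KW_\nu}$ on $B$.

By finite propagation speed, Lemma 5 applies to $\cos(s\sqrt L)L^KW_\nu$ on $B$, with $d$ a fixed multiple of $d_\nu$. Moreover,
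$$d_\nu\ge c't^{(\ell+1)/P}\ge c't^{\alpha/4}.$$
Thus the factor $(t^\alpha/d^2)^Q$ is $O(t^{\alpha Q/2})$. The other factors in Lemma 5 and (4) cost only a fixed negative power of $t$. Taking $Q$ large and using $\|L^KW_\nu\|_{L^2}\le C\rho_\nu^P$ proves (10).

Now take a smooth cutoff $\psi_0$ supported in $Q_0$ and equal to 1 on $\Gamma$. Take also $\psi_1\in C_c^\infty(B(0,2))$ equal to 1 on $\overline B(0,1)$. The function
$$\chi(x,t)=\psi_0(x)\Big[1-\prod_{v\in V}\Big(1-\psi_1\Big(\frac{x-v}{C_1t^{1/\ell}}\Big)\Big)\Big]$$
equals 1 on $\Sigma_+$ and vanishes outside $\mathcal O$. Its derivatives of order $j$ are $O(t^{-j})$.

Set $TF=\chi\sum_\nu G_\nu$. By (10), all derivatives of $TF$ of order at most $N+1$ are $O(t)$. Hence $T$ is bounded from $X_0$ into $X^{N+1}$, and so compact into $X^N$. With (9), this completes the proof. ∎

We say that $f$ *has a fundamental solution* if $f*\Psi$ is the Dirac mass for some $\Psi\in\mathcal D'(\mathbf R^n)$.

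**Theorem 9.** *Let $n\ge2$ and $0<\alpha<1$, and let the paths be tame. Assume either that the sensors are pointwise, or that $L$ has constant coefficients and $f$ has a fundamental solution. Let $U$ be open with $Z\subset U\subset\Omega$, and let $r\in\mathbf N$.*

*For every $g\in L^2(\Omega)$ vanishing near $Z$, there is $h\in C_c^r(U)$ such that all outputs of the initial state $g+h$ vanish identically. In particular, every $y_0\in H_0^1(\Omega)$ agrees outside $U$ with a state in $H_0^1(\Omega)$ whose output is zero.*

**Proof.** We may assume $r\ge2n$. Choose an open neighbourhood $U_0$ of $\Gamma$ with $\overline U_0+\operatorname{supp}f\subset U$.

*Step 1: general profiles.* We need $N$, $X_0$, a linear map $R':X_0\to C_c^r(U)$ and a compact $T':X_0\to X^N$ with
$$f\star u_{R'F}=F+T'F\quad\text{on }\Sigma_+.\tag{11}$$
For pointwise sensors this is Proposition 8.

Otherwise take $\chi\in C_c^\infty(U)$ equal to 1 on $\overline U_0+\operatorname{supp}f$. For $h_0\in C_c^{r'}(U_0)$, set $\Lambda h_0=\chi\,(\check\Psi*h_0)$, where the check denotes reflection. Then $f\star\Lambda h_0=h_0$ in $U_0$. Since $\Psi$ has finite order on bounded sets, $\Lambda$ is bounded from $C^{r'}$ to $C^r$ for some $r'\ge r$.

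Because $L$ has constant coefficients, the function
$$w(s)=f\star\cos(s\sqrt L)\Lambda h_0-\cos(s\sqrt L)h_0$$
solves the wave equation in $U_0$ with zero Cauchy data. It therefore vanishes on a fixed neighbourhood of $\Gamma$ for a fixed positive time. Also $\|w(s)\|_{L^2(U_0)}\le C\|h_0\|_{C^{r'}}$. By Lemma 5 and (4), the difference $f\star u_{\Lambda h_0}-u_{h_0}=\mathcal Sw$, cut off near $\Gamma$, is bounded in $X^{N+1}$ by $C_N\|h_0\|_{C^{r'}}$, for every $N$. Proposition 8 with $r'$ in place of $r$ now gives (11) with $R'=\Lambda R$.

*Step 2: the attainable records form a closed space.* Let
$$Y=\{F\in X^N:\ F=f\star u_h\text{ on }\Sigma_+\text{ for some }h\in C_c^r(U)\}.$$
The inclusion $X_0\to X^N$ is Fredholm, and so is its compact perturbation $F\mapsto F+T'F$. By (11), the linear space $Y$ contains a closed subspace of finite codimension. Hence $Y$ is closed. It also contains every $F$ that vanishes on $\Sigma_+$.

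*Step 3: every exterior record is attainable.* For $g\in L^2(\Omega_d)$, the wave $f\star\cos(s\sqrt L)g$ vanishes on a neighbourhood of $\Gamma$ for a positive time, both depending only on $d$. Take a cutoff $\chi_d$ supported in that neighbourhood and equal to 1 on $\Gamma$. Put $F_g=\chi_d\,(f\star u_g)$. Lemma 5 and (4) give
$$\|F_g\|_{X^N}\le C_d\|g\|_{L^2},\qquad \|F_{L^jg}\|_{X^N}\le C_d^{j+1}(2j)!\,\|g\|_{L^2}.\tag{12}$$
The second bound holds for $g\in C_c^\infty(\Omega_d)$, and uses $f\star u_{L^jg}=L^j(f\star u_g)$.

Let $\mu_0\in(X^N)^*$ annihilate $Y$. Then $\mu(g):=\mu_0(F_g)$ does not depend on the cutoff. It vanishes for $g\in C_c^\infty(U\setminus Z)$, since then $F_g\in Y$. By (12) and Lemma 6, $\mu=0$.

As $Y$ is closed, the Hahn–Banach theorem gives $F_g\in Y$ for every $g$ vanishing near $Z$. Thus the output of $-g$ is the output of some $h\in C_c^r(U)$.

For the last assertion, take $g=(1-\chi)y_0$ with $\chi\in C_c^\infty(U)$ equal to 1 near $Z$. ∎

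**Corollary 10.** *Under the hypotheses of Theorem 9:*

1. *The sensors are not gradient $\omega$-strategic if $\omega\setminus Z$ has positive measure. In particular, pointwise sensors are gradient $\omega$-strategic for no $\omega$.*
2. *If $\omega$ is open and contains $Z$, they are not even gradient $\omega$-strategic with zero residual.*

**Proof.** For 1, choose $g\in C_c^\infty(\Omega\setminus Z)$ with $\nabla g\ne0$ on a subset of $\omega$ of positive measure. Apply Theorem 9 with $U$ disjoint from $\operatorname{supp}g$. For pointwise sensors $Z$ is a null set. For 2, do the same with $0\ne g\in C_c^\infty(\omega\setminus Z)$ and $U\subset\omega$. ∎

## 4 The regularity threshold for the time law

Let $n\in\{2,3\}$, and let $x:[0,1]\to\Omega$ be a $C^\infty$ embedding with image $\Gamma$. One pointwise sensor passes $x(\sigma)$ at time $\tau(\sigma)$. The *time law* $\tau:[0,1]\to(0,b]$ is continuous and strictly increasing. Set $s_*=2\kappa+(3-n)/2$, that is:

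| | $n=2$ | $n=3$ |
|---|---|---|
| Riemann–Liouville | $9/2$ | $4$ |
| Caputo | $5/2$ | $2$ |

**Theorem 11.** *In this setting the following hold.*

1. *Suppose $\tau\in H^{s_*}(0,1)$. For every open neighbourhood $U\subset\Omega$ of $\Gamma$, each $y_0\in H_0^1(\Omega)$ agrees outside $U$ with a state in $H_0^1(\Omega)$ whose output is zero. The sensor is gradient $\omega$-strategic for no $\omega$.*
2. *Suppose $\tau\notin H^{s_*}(J)$ for every nondegenerate interval $J\subset[0,1]$, and no eigenfunction of $L$ vanishes identically on $\Gamma$. Then the output determines $y_0\in H_0^1(\Omega)$. The sensor is gradient $\omega$-strategic for every $\omega$.*

**Proof.** Interior regularity gives $D(L^{\kappa+1/2})\subset H^{2\kappa+1}_{\rm loc}$. By the trace theorem, $\operatorname{Tr}v=v\circ x$ maps $H^{2\kappa+1}_{\rm loc}$ continuously onto $X:=H^{s_*}(0,1)$. It has a bounded right inverse $\operatorname{Ext}$ whose values are supported in any prescribed compact neighbourhood of $\Gamma$. The space $X$ is a Banach algebra, stable under composition with smooth functions.

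*Part 1.* For $F\in X$, put $W=\operatorname{Ext}(c_\kappa^{-1}\tau^{\alpha\kappa}F)$, supported in $U$. Then $h=L^\kappa W$ belongs to $H^1$ and has compact support in $U$. Formula (2) with $K=\kappa$ gives
$$u_h(x(\sigma),\tau(\sigma))=F(\sigma)+G(\tau(\sigma))(\sigma),\qquad G(t)=t^{-\alpha\kappa}\operatorname{Tr}E_\kappa(t^\alpha L)W.$$
Since $E_\kappa(\zeta)=O((1+|\zeta|)^{-1})$, the operators $F\mapsto G(t)$ map $X$ boundedly into $H^{s_*+2}(0,1)$. They are thus compact on $X$, and they are holomorphic in $\operatorname{Re}t>0$.

Take a contour in that half-plane surrounding $\tau([0,1])$. Cauchy's formula gives
$$G(\tau(\cdot))(\cdot)=\frac1{2\pi i}\oint(t-\tau)^{-1}G(t)\,dt .$$
Because $\tau\in X$, multiplication by $(t-\tau)^{-1}$ is bounded on $X$ and continuous in $t$. So the integral is a compact operator applied to $F$.

It follows, as before, that the space $Y\subset X$ of records produced by $H^1$ states compactly supported in $U$ is closed. For large $N$, restriction to the curve $(x,\tau)$ is bounded from $X^N$ to $X$. The bounds (12), whose proof did not use tameness, therefore hold in $X$. Step 3 of the proof of Theorem 9 now applies unchanged, and so does the proof of Corollary 10.

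*Part 2.* Let $y_0\in H_0^1(\Omega)=D(L^{1/2})$ have zero output. The map $G(t)=\operatorname{Tr}u_{y_0}(t)$ is holomorphic from $\operatorname{Re}t>0$ into $X$. Writing it as $G(\sigma,t)$, we have $G(\sigma,\tau(\sigma))=0$ for all $\sigma$.

Suppose $G\not\equiv0$. Let $m\ge1$ be the least order of the zero of $G(\sigma,\cdot)$ at $\tau(\sigma)$, attained at $\sigma_0$. Put $G_1=\partial_t^{m-1}G$. Then $G_1(\sigma,\tau(\sigma))=0$ for every $\sigma$, and this zero is simple at $\sigma_0$.

Choose a small closed disc about $\tau(\sigma_0)$ containing no other zero of $G_1(\sigma_0,\cdot)$. By Rouché's theorem and the continuity of $\tau$, there is a nondegenerate compact interval $J\ni\sigma_0$ with the following property. For $\sigma\in J$, the only zero of $G_1(\sigma,\cdot)$ in the disc is $\tau(\sigma)$, and it is simple and interior. Hence
$$\tau(\sigma)=\frac1{2\pi i}\oint t\,\frac{\partial_tG_1(\sigma,t)}{G_1(\sigma,t)}\,dt\qquad(\sigma\in J).$$
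The denominator does not vanish on the contour, so the integrand is continuous in $t$ with values in $H^{s_*}(J)$. Thus $\tau\in H^{s_*}(J)$, a contradiction.

Therefore $G\equiv0$. By Proposition 4 each $P_\lambda y_0$ vanishes on $\Gamma$, and so $y_0=0$. ∎

**Remark 12.** In every domain, the condition on eigenfunctions holds for a Baire generic smooth arc. Indeed, injectivity of the trace on one eigenspace is an open condition. It is also dense: by unique continuation, arbitrarily small displacements of finitely many points of the arc make evaluation at those points injective on the eigenspace.

**Remark 13.** The finite horizon in Theorem 9 cannot be dropped. Let $n\le3$, and let a pointwise sensor repeat a periodic route forever with zero output. At each point $x$ of the route, $u_{y_0}(x,\cdot)$ is bounded and holomorphic on $\operatorname{Re}t>1$, and vanishes on an arithmetic progression. It is therefore identically zero, by the Blaschke condition. Proposition 4 then gives $y_0=0$, unless an eigenfunction vanishes on the route.

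## 5 Applications

Take Riemann–Liouville diffusion with $L=-\Delta$ on $\Omega=(0,1)^2$. We set in motion the three sensors considered by Ge, Chen and Kou (2016), translating each profile so that its support contains 0.

**Case 1. Zone sensors.** Let $f=\mathbf 1_D\sin(\sqrt2\pi x_1)\sin(\sqrt2\pi x_2)$, where $D$ is a rectangle parallel to the axes. Put $\mathcal P=(\partial_1^2+2\pi^2)(\partial_2^2+2\pi^2)$. Then $\mathcal Pf$ is a nonzero distribution supported at the four corners of $D$.

Every nonzero finitely supported distribution has a fundamental solution (Ehrenpreis, 1955). If $\Psi_0$ is one for $\mathcal Pf$, then $\mathcal P\Psi_0$ is one for $f$. So Theorem 9 and Corollary 10 apply to any finite number of these sensors on tame paths.

**Case 2. Pointwise sensors.** Let the track be a segment of irrational slope. An eigenfunction is a finite combination of the functions $\exp(i\pi k\cdot x)$, $k\in\mathbf Z^2$. These have distinct frequencies along the segment, so no eigenfunction vanishes on it.

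Consider the $C^4$ time laws with $\tau'>0$ and $0<\tau<b$. For a rational interval $J$ and an integer $j$, the set $\{\|\tau\|_{H^{9/2}(J)}\le j\}$ is closed and nowhere dense in $C^4$. By Theorem 11, *a Baire generic $C^4$ law determines every initial state in $H_0^1$, whereas no $C^5$ law is gradient $\omega$-strategic for any $\omega$.*

The contrast with $\alpha=1$ can be seen on the same track. For the heat equation, $G(\sigma,t)$ is jointly analytic. The proof of Theorem 11(2), with the analytic implicit function theorem, shows that every nowhere analytic law determines the state. A $C^\infty$ nowhere analytic law thus gives full observability for $\alpha=1$, and gradient observability in no subregion for any $\alpha\in(0,1)$.

**Case 3. Filament sensors.** Let $f$ be the measure $\sin(\sqrt2\pi x_1)\,dx_1$ on a horizontal segment. Then $(\partial_1^2+2\pi^2)f$ is nonzero and supported at the two endpoints. The conclusions of Case 1 follow in the same way.

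## 6 Conclusions

For subdiffusion in dimension at least two, pointwise sensors on tame paths place no constraint, over a finite horizon, on the initial state away from their tracks. Resting, patrolling forever, or moving with a sufficiently irregular time law can each restore uniqueness. For a single passage in dimension two or three, the critical Sobolev exponent is $2\kappa+(3-n)/2$.

The results concern exact identifiability, and do not exclude approximate estimation under a priori bounds. They also leave several cases undecided:

- smooth paths whose intersections are not tame;
- time laws that belong to $H^{s_*}$ on some intervals but not globally;
- sensors with different profiles;
- the zero residual problem when tame tracks leave $\omega$.
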